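# Multi-Platform Autobidding with Correlated Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a budget and a return-on-spend constraint seeks her optimal bids on $m$ platforms. Each query tries one of $n$ bids on one platform. Aggarwal, Gupta, Tan and Zhao showed that a correct prediction of the optimal bid vector reduces the cost to $O(m)$ queries. We ask how far this extends when the prediction is a distribution $P$ over bid vectors.

The marginals $P_j$ alone give an algorithm with $\sum_j H(P_j)+3m$ expected queries. The joint entropy can be $m$ times smaller than this sum, but we show that positive correlation is of little use. For **every** affiliated $P$, and more generally every $P$ with positive regression dependence on each coordinate, we construct random instances whose optimum has law exactly $P$. On them, every zero-error randomized algorithm needs
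$$\Big(\frac12-\varepsilon\Big)\sum_j H(P_j)-O_\varepsilon(m\log 2m)$$
expected queries. The additive term has the right order. The hard instances use large integers.

Negative correlation behaves differently. For every fixed full-rank linear model with $d$ uniform factors, the complexity is $\Theta((d+\sigma)\log n)$ as $n\to\infty$, where $\sigma$ counts the platforms whose bids can rise while no bid falls.

## 1 Introduction

An advertiser who bids on several platforms must learn by experiment what each bid buys. Aggarwal, Gupta, Tan and Zhao [2] modeled this as a query problem with $m$ platforms, $n$ bids on each, and diminishing returns. They find the optimal strategy with $O(m\log(mn)\log n)$ queries. Given a predicted strategy with error $\eta$, they use $O(m\log(m\eta)\log\eta)$ queries, and $O(m)$ when the prediction is correct.

A forecast is often a distribution or a list of scenarios. With several platforms, such a forecast also says how the optimal bids move together, and they typically move in the same direction. A larger budget, for example, weakly raises all of them. In truthful auctions one bid multiplier serves everywhere [1], so the entire unknown is a single number.

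For binary search, a correct distributional prediction $P$ reduces the cost to about its entropy $H(P)$ [7, 9]. One might therefore hope for $O(m+H(P))$ queries here, and for $O(m+\log K)$ when one of $K$ predicted strategies is correct. In this paper, we show that this hope fails across the standard classes of positively dependent predictions.

### 1.1 Our Results

Let $Q(P)$ be the optimal expected number of queries of a zero-error algorithm, in the worst case over instance distributions whose optimum has law $P$. Let $H_\Sigma(P)=\sum_jH(P_j)$. As a benchmark, an elementary algorithm that ignores all correlations gives $Q(P)\le H_\Sigma(P)+3m$ (Theorem 1).

Our main result, Theorem 3, states that every *positively dependent* prediction (Definition 1) satisfies
$$Q(P)\ \ge\ \Big(\frac12-\varepsilon\Big)H_\Sigma(P)-\frac m2\log(2m)-C_\varepsilon m .$$
The class includes all affiliated distributions and all rounded Gaussians with nonnegative covariances. Once the average marginal entropy is large compared with $\log 2m$, knowing the whole joint law improves on the benchmark by a factor of at most $2+o(1)$. The bound holds even if the algorithm is told all value functions and the order of all marginal costs.

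The proof has two parts. We first write any positively dependent distribution as a mixture of distributions on chains, so that the chain reveals at most $\log 2m$ bits about each coordinate. We then hide the position along the chain in the costs, using secret sharing among the platforms.

Two consequences follow (Corollary 1).

- A list of $K\le n+1$ predictions, one of them exact, can require $(\frac12-\varepsilon)m\log K-C_\varepsilon m$ queries.
- The $\Omega(\log mn)$ lower bound of [2] for algorithms with a unit-cost MatchingMC oracle rises to $(\frac12-\varepsilon)m\log n-C_\varepsilon m$.

Finally, we show where correlation does help. For every fixed linear factor model, with loadings of any sign, we determine $Q$ up to an absolute constant as $n\to\infty$ (Theorem 4). In a one-factor model with positive loadings, reversing a single loading lowers the complexity from $\Theta(m\log n)$ to $\Theta(\log n)$. We also show that the $m\log m$ term in Theorem 3 is needed, and that small integer costs can permit faster search (Propositions 1 and 2).

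### 1.2 Related Work

**Multi-platform autobidding.** The closest work is [2], whose model we use. Its lower bounds are worst-case bounds, and its predictions are single vectors. Deng et al. [5] study per-channel budgets and targets. Huang et al. [11] study noisy aggregate feedback with predicted values and payments, and seek approximately optimal plans.

**Algorithms with predictions.** Entropy bounds for search trees go back to Gilbert and Moore [9]. Dinitz et al. study portfolios of predictions [6] and binary search with erroneous distributional predictions [7]. Our benchmark algorithm adapts the familiar pruning step for selection in sorted arrays. See [8, 12] for optimal unweighted selection.

**Techniques.** Our dependence condition is the one used by Benjamini and Yekutieli [3]. Building random chains by coupling consecutive levels is classical in Sperner theory [13]. Lemma 1 handles the $m$ different level structures at once. Additive secret sharing is standard, as are nested scales in oracle lower bounds [15]. The sampling in Proposition 2 is a form of variance reduction, for which Hannah et al. [10] obtain a similar logarithmic gain on smooth finite sums.

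## 2 Preliminaries

Logarithms are in base 2. Platform $j\in\{1,\dots,m\}$ has strictly increasing value and cost functions $v_j,c_j$ on $\{0,\dots,n\}$, with $v_j(0)=c_j(0)=0$. Together they form its *landscape*. The marginal cost
$$\mathrm{MC}_j(x)=\frac{c_j(x)-c_j(x-1)}{v_j(x)-v_j(x-1)}$$
is non-decreasing in $x$. Both $v_j$ and $c_j$ extend to $[0,n]$ by linear interpolation.

Write $v(\mu)=\sum_jv_j(\mu_j)$ and $c(\mu)=\sum_jc_j(\mu_j)$. Given a budget $B\ge0$ and a return-on-spend (ROS) target $T\ge0$, the advertiser solves
$$\max_{\mu\in[0,n]^m}v(\mu)\quad\text{subject to}\quad c(\mu)\le B,\qquad c(\mu)\le T\,v(\mu).$$
A query of bid $x$ on platform $j$ returns $v_j(x)$, $c_j(x)$ and $\mathrm{MC}_j(x)$.

Call the step from $x-1$ to $x$ on platform $j$ the *increment* $(j,x)$, and identify an integral strategy with the set of increments it buys. The *greedy order* sorts increments by marginal cost, breaking ties by $j$ and then by $x$. Buying in this order minimizes the cost of each total value, so an optimum lies on this path. Along the path, $c$ increases, and $c-Tv$ is a convex function of $v$ that starts at zero. The feasible part of the path is therefore an initial segment.

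Let $\mu^*$ be the longest feasible prefix of the greedy order. Call the next increment, if there is one, *critical*. As in [2], adding the largest feasible fraction of the critical increment to $\mu^*$ gives an optimal strategy.

**Distributional predictions.** A prediction is a distribution $P$ on $\{0,\dots,n\}^m$, with marginals $P_j$. A distribution $\mathcal D$ over instances is *consistent* with $P$ if $\mu^*$ has law $P$ under $\mathcal D$. Algorithms may be randomized, but must return an optimal strategy on every instance. Define
$$Q(P)=\inf_{\mathrm{ALG}}\ \sup_{\mathcal D\text{ consistent with }P}\ \mathbb E[\text{number of queries}].$$
We order bid vectors coordinatewise. A *chain* is a set of pairwise comparable vectors.

**Definition 1.** $P$ is *positively dependent* if, for every $j$ and every non-decreasing function $f$, the expectation $\mathbb E_P[f(\mu)\mid\mu_j=x]$ is non-decreasing in $x$ on the support of $P_j$.

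This holds when $P$ is *affiliated*, meaning that $P(\mu\vee\nu)P(\mu\wedge\nu)\ge P(\mu)P(\nu)$ for all $\mu,\nu$ [14]. In particular, it holds for product distributions and for distributions on chains.

It also holds when $\mu$ is a coordinatewise monotone rounding of a Gaussian vector $G$ with nonnegative covariances. Indeed, raising $G_j$ translates the conditional law of $G$ by a nonnegative vector, and the events $\mu_j=x$ correspond to consecutive intervals of $G_j$.

## 3 Chain Decomposition of Positively Dependent Predictions

In this section, we prove the structural fact behind the lower bound. A *chain decomposition* of $P$ is a random pair $(\mu,Z)$ such that $\mu$ has law $P$ and $Z$ is a chain containing $\mu$.

**Lemma 1.** Every positively dependent $P$ has a chain decomposition with
$$H(\mu_j\mid Z)\ge H(P_j)-\log(2m)\qquad\text{for all } j.$$

*Proof.* Let $P^{j,x}$ be $P$ conditioned on $\mu_j=x$. We use Strassen's theorem [16]: if two distributions on a finite poset satisfy $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all non-decreasing $f$, they can be coupled so that $X\le Y$.

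Thus, for consecutive values $x<x'$ in the support of $P_j$, there is a random map that moves every point upward and carries $P^{j,x}$ to $P^{j,x'}$. Call it a *$j$-move*. For $\mu$ in the support of $P$, put
$$\rho_j(\mu)=\frac1{mP_j(\mu_j)},\qquad \tau(\mu)=\frac1{\sum_j\rho_j(\mu)} .$$

Consider the following walk. It picks $j$ uniformly and starts at a sample from $P^{j,x}$, where $x$ is the least value in the support of $P_j$. At a state $\mu$, it picks $j$ with probability $\tau(\mu)\rho_j(\mu)$. It stops if $\mu_j$ is the largest value in the support of $P_j$, and makes a $j$-move otherwise. Every move is strictly upward, so the visited states form a chain $\Gamma$.

We first claim that
$$\Pr[\mu\in\Gamma]=\frac{P(\mu)}{\tau(\mu)}=\frac1m\sum_jP^{j,\mu_j}(\mu).\tag{1}$$
The second equality is the definition of $\tau$. For the first, assume (1) for all states $\nu$ below $\mu$. The walk visits such a $\nu$ and picks $j$ there with probability $P(\nu)\rho_j(\nu)=\frac1mP^{j,\nu_j}(\nu)$. It therefore enters $\mu$ by a $j$-move with probability $\frac1mP^{j,\mu_j}(\mu)$, unless $\mu_j$ is the least value of coordinate $j$. In that case the starting rule contributes the same amount. Summing over $j$ proves (1) by induction.

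Now define
$$\Pr[Z=\gamma,\ \mu=\nu]=\Pr[\Gamma=\gamma]\,\tau(\nu)\,\mathbf 1[\nu\in\gamma].$$
By (1), this is a chain decomposition of $P$.

Fix $j$. Let $\tau(\gamma)$ be the total $\tau$-weight of $\gamma$, and let $\tau_x(\gamma)$ be the weight of its states with $j$th coordinate $x$. Then
$$H(P_j)-H(\mu_j\mid Z)=\mathbb E\log\frac{\tau_{\mu_j}(Z)}{P_j(\mu_j)}+\mathbb E\log\frac1{\tau(Z)}.\tag{2}$$
Since $\mathbb E[1/\tau(Z)]=\sum_\gamma\Pr[\Gamma=\gamma]=1$, the last term is at most zero by Jensen's inequality.

For the first term, consider the slab $\{\nu:\nu_j=x\}$. At a state $\nu$ of the slab, the walk picks $j$ with probability $\tau(\nu)/(mP_j(x))$. It can do so at most once in the slab. Hence, from any state of the slab, the expected weight collected in the slab from that state onward is at most $mP_j(x)$. Expanding the square and using the Markov property and (1),
$$\mathbb E\big[\tau_x(\Gamma)^2\big]\le 2\sum_{\nu:\nu_j=x}\Pr[\nu\in\Gamma]\,\tau(\nu)\cdot mP_j(x)=2mP_j(x)^2 .$$
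It follows that
$$\mathbb E\,\frac{\tau_{\mu_j}(Z)}{P_j(\mu_j)}=\sum_x\frac{\mathbb E[\tau_x(\Gamma)^2]}{P_j(x)}\le2m .$$
Jensen's inequality bounds the first term of (2) by $\log 2m$. ∎

## 4 The Interleaved Search Algorithm

In this section, we show what the marginals alone achieve. A *search tree* for platform $j$ is a binary tree with leaves $0,\dots,n$ in order. Its internal nodes ask questions of the form "is $\mu_j^*\ge x$?". The path to leaf $y$ asks about $y$ if $y\ge1$, and about $y+1$ if $y<n$.

For every positive probability vector $p$, there is a search tree in which each leaf $x$ has depth at most $\log(1/p(x))+2$ [9]. Taking $p(x)\propto2^{-|x-\hat x|}$ gives a tree *centered* at $\hat x$, with depths at most $|x-\hat x|+4$.

No single query answers such a question. However, when every unfinished platform has a question pending, at least one of them can be answered.

> **Algorithm 1: InterleavedSearch.** *Input: one search tree per platform.*
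>
> While some platform has not reached a leaf:
>
> 1. On each unfinished platform, let $x_j$ be the bid in its current question, and query it if it is new. On each finished platform, let $x_j$ be its leaf.
> 2. Among the pending increments $(j,x_j)$ of unfinished platforms, let $e^-$ be the first and $e^+$ the last in the greedy order.
> 3. *Accept* $e^-$ (answer yes to its question) if all of the following hold:
>    - (a) no rejected increment precedes $e^-$;
>    - (b) $c(x)\le B$;
>    - (c) $c(x)\le Tv(x)$, or $e^-$ has marginal cost at most $T$.
> 4. Otherwise *reject* $e^+$ (answer no to its question).
>
> Return the vector of leaves, plus the largest feasible fraction of the critical increment.

**Lemma 2.** InterleavedSearch returns an optimal strategy. The number of queries on platform $j$ is the depth of $\mu_j^*$ in its tree.

*Proof.* We first show by induction that every answer is correct.

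Suppose $e^-$ is accepted but lies outside $\mu^*$. Then all pending increments lie outside $\mu^*$. The critical increment is not on a finished platform, because it would then have been rejected, contrary to (a). Hence $x\ge\mu^+$, where $\mu^+$ is $\mu^*$ together with the critical increment.

By (b), $\mu^+$ meets the budget, so it violates the ROS constraint. The critical increment and all later ones therefore have marginal cost above $T$. Both alternatives in (c) then fail, a contradiction.

Suppose next that $e^+$ is rejected but lies in $\mu^*$. Then all pending increments lie in $\mu^*$, so (a) and (b) hold. If $e^-$ has marginal cost above $T$, then so does every increment of $\mu^*$ outside $x$, and
$$c(x)-Tv(x)\le c(\mu^*)-Tv(\mu^*)\le0.$$
So (c) holds as well, a contradiction.

Each question costs one query. The search on platform $j$ queries both $\mu_j^*$ and $\mu_j^*+1$ whenever they lie in $\{1,\dots,n\}$, so no other query is needed. ∎

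**Theorem 1.** Given only the marginals of $P$, InterleavedSearch solves every instance with at most
$$\sum_j\min\Big\{\log\frac1{P_j(\mu_j^*)},\ \log(n+1)\Big\}+3m$$
queries. In particular, $Q(P)\le H_\Sigma(P)+3m$.

*Proof.* Apply Lemma 2 to the trees for $p_j(x)=\frac12P_j(x)+\frac1{2(n+1)}$. ∎

## 5 Lower Bounds on Query Complexity

In this section, we show that uncertainty along a chain must be paid for separately on every platform.

**Theorem 2.** For every $\varepsilon\in(0,\frac12)$ there is a constant $C_\varepsilon$ with the following property. For all $m,n$, every prediction $P$ and every chain decomposition $(\mu,Z)$ of $P$, there is a distribution consistent with $P$ on which every algorithm makes at least
$$\Big(\frac12-\varepsilon\Big)H(\mu_j\mid Z)-C_\varepsilon$$
expected queries on each platform $j$. This holds even if the algorithm is given the value functions and the greedy order.

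It suffices to treat a prediction supported on one chain, with $Z$ constant. In general, we draw $Z$, reveal it, and use the construction for the conditional law of $\mu$. So let $P$ be supported on a chain, and fix $\delta\in(0,\frac14]$.

### 5.1 A random tree of candidates

Give increment $(j,x)$ the *position* $z_{j,x}=\Pr_P[\mu_j<x]$. For $s\in[0,1)$, let $\mu(s)$ buy exactly the increments of position at most $s$. As $s$ grows, $\mu(s)$ runs through the support of $P$, and it stays at each vector $\nu$ for a length $P(\nu)$. Thus $\mu(s)$ has law $P$ when $s$ is uniform.

Form an infinite tree of half-open intervals with root $[0,1)$. Each node $u$ splits into four consecutive children of relative lengths
$$\delta,\quad \tfrac12-\delta,\quad \tfrac12-\delta,\quad \delta.$$
The first and last children are *outer*, and the other two are *inner*. Let $J(u)$ be the set of platforms that have a position in each outer child of $u$. A node with $J(u)\ne\emptyset$ contains two distinct positions, so there are only finitely many such nodes.

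Every node independently points to one of its children, chosen with probability proportional to length. Following the pointers from the root leads to a uniform point $s^*$.

Call $u$ a *fork* if $J(u)\neq\emptyset$ and $u$ points to an inner child. Set $b_u=0$ if this is the left inner child, and $b_u=1$ otherwise. The *public information* consists of the set of forks and the pointers of all other nodes. Given it, the bits $b_u$ are independent and fair.

Let $N_j$ be the number of forks $u$ on the path to $s^*$ with $j\in J(u)$. Let $h_\delta$ be the entropy of the four relative lengths, so that $h_\delta\to1$ as $\delta\to0$.

**Lemma 3.** $\mathbb E N_j\ge(1-2\delta)\big(H(P_j)/h_\delta-4/\delta\big)$.

*Proof.* The intervals on which $\mu_j(s)$ is constant are the *runs* of platform $j$. Their lengths are the probabilities $P_j(x)$. Call a node *live* if it is not contained in a run.

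Let $w$ be the first node on the path that is not live. It lies in the run of $s^*$, and its depth is a stopping time with mean $\sum_{u\text{ live}}|u|$. This sum is finite, because each live node contains a position and lengths at least halve at each level. By Wald's identity,
$$H(P_j)\le\mathbb E\log\frac1{|w|}=h_\delta\sum_{u\text{ live}}|u| .$$

Suppose $u$ is live and $j\notin J(u)$. Then an outer child of $u$ lies inside some run $R$. So $|u|\le|R|/\delta$, and $u$ contains an endpoint of $R$. The nodes of length at most $|R|/\delta$ that contain a given point have total length at most $2|R|/\delta$. Summing over both endpoints of every run, the live nodes with $j\notin J(u)$ have total length at most $4/\delta$.

The lemma follows, since $\mathbb EN_j=(1-2\delta)\sum_{u:\,j\in J(u)}|u|$. ∎

Now fix the public information. The possible values of $s^*$ are the *candidates*. They are the leaves of a finite binary tree $\mathcal T$, whose internal nodes are the forks reachable under some choice of the bits. We ignore the null event that a candidate is an endpoint of a node.

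The two branches below a fork lie in its two inner children. This gives two facts about every fork $u$ of $\mathcal T$.

- **(T1)** A candidate below $u$ lies in an inner child of $u$. Every other candidate lies outside $u$.
- **(T2)** The outer children of $u$ are disjoint from those of all other forks of $\mathcal T$. If an inner child of $u$ meets an outer child of a fork $w$ of $\mathcal T$, then $w$ is strictly below $u$.

### 5.2 Hiding the path in the costs

The idea is to split each bit $b_u$ into shares, one for each platform in $J(u)$. A platform's share is added to its cost on a range of bids inside $u$.

**Base landscapes.** Sort the increments by position, breaking ties by $j$ and then by $x$. Let $\kappa_{j,x}\in\{1,\dots,mn\}$ be the rank of $(j,x)$.

For each fork $u$ of $\mathcal T$ and each $j\in J(u)$, choose bids $e_{j,u}<f_{j,u}$ whose increments have positions in the left and right outer child of $u$, respectively. Call these increments the *gates* of $u$. By (T2), no increment is a gate of two forks.

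Each increment gets an integer weight $w_{j,x}$, equal to $1$ unless it is a gate. Write
$$\bar c(s)=\sum_{(j,x):\,z_{j,x}\le s}\kappa_{j,x}w_{j,x}.$$
We set the gate weights from the bottom of $\mathcal T$ upward. At a fork $u$, let $\ell_0$ and $\ell_1$ be the leftmost candidates of its two branches, and put
$$\Delta_u=\bar c(\ell_1)-\bar c(\ell_0),\qquad M_u=\lceil(\Delta_u+1)/\delta\rceil .$$
By (T1) and (T2), the difference $\Delta_u$ involves only weights that have already been set. Give every gate of $u$ the weight $3mM_u$.

**Shares.** Independently at each fork $u$, and for every $j\in J(u)$ except the smallest, draw $r_{j,u}$ uniformly from $\{1,\dots,M_u\}$. Choose the remaining share so that
$$\sum_{j\in J(u)}r_{j,u}=-b_u\Delta_u.\tag{3}$$
All shares satisfy $|r_{j,u}|\le mM_u$.

**The instance.** Define
$$v_j(x)=\sum_{y\le x}w_{j,y},\qquad c_j(x)=\sum_{y\le x}\kappa_{j,y}w_{j,y}+\sum_{u:\,j\in J(u)}r_{j,u}\,\mathbf 1[e_{j,u}\le x<f_{j,u}],\tag{4}$$
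where $u$ ranges over the forks of $\mathcal T$. Set $T=mn+1$ and $B=\bar c(\ell)$, where $\ell$ is the leftmost candidate. The values, the ranks, $B$ and $T$ depend only on the public information.

**Lemma 4.** The instance is valid, and $|\mathrm{MC}_j(x)-\kappa_{j,x}|\le\frac13$ for every increment. Its unique optimal strategy is $\mu(s^*)$.

*Proof.* The share $r_{j,u}$ changes the cost of only two increments, the gates of $u$ on platform $j$. It changes each by at most a third of its weight. This gives the bound on the marginal costs. They are therefore positive, distinct, increasing on each platform, and below $T$. In particular, the greedy order is the order of the ranks, and the ROS constraint always holds.

The condition $e_{j,u}\le\mu_j(s^*)<f_{j,u}$ says that $s^*$ lies between the positions of the two gates. By (T1), this holds exactly when $u$ is above $s^*$ in $\mathcal T$. So (3) and (4) give
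$$c(\mu(s^*))=\bar c(s^*)-\sum_{u\text{ above }s^*}b_u\Delta_u=\bar c(\ell)=B.$$
The sum telescopes: a right turn at $u$ raises $\bar c$ of the leftmost remaining candidate by $\Delta_u$, and a left turn leaves it unchanged.

Thus $\mu(s^*)$ is a greedy prefix that spends the budget exactly. Since the marginal costs are distinct, it is the unique optimum. ∎

**Lemma 5.** For each $j\in J(u)$, the laws of $(r_{i,u})_{i\in J(u)\setminus\{j\}}$ under $b_u=0$ and under $b_u=1$ are within total variation distance $\delta$.

*Proof.* Let $i_0=\min J(u)$. If $j=i_0$, the two laws are equal. Otherwise, condition on the shares of all platforms other than $j$ and $i_0$, which are independent of $b_u$. Then $r_{i_0,u}$ is uniform on $M_u$ consecutive integers. Changing $b_u$ shifts this range by $\Delta_u\le\delta M_u$. ∎

*Proof of Theorem 2.* By Lemma 4, the distribution is consistent with $P$. Give the algorithm the public information, which determines the values and the greedy order. Fix a platform $j$, and let $q_j$ be the number of queries on it. When the algorithm ends, make it query its output bid on platform $j$ once more.

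Fix the public information, the algorithm's coins, and a fork $u$ of $\mathcal T$ with $j\in J(u)$. Fix also the bits and shares of all other forks, in any way that puts $u$ on the path to $s^*$. The bit $b_u$ remains fair.

Let $X$ be the first bid queried on platform $j$ with $z_{j,X}\in u$. It exists, because the final query lies between $e_{j,u}$ and $f_{j,u}$.

Every earlier query $x$ on this platform has $x<e_{j,u}$ or $x>f_{j,u}$. By (4), neither $c_j(x)$ nor $c_j(x-1)$ contains $r_{j,u}$, so the answer does not depend on that share. Hence $X$ is a function of the other platforms' shares at $u$.

The two inner children of $u$ are disjoint. By Lemma 5, the position $z_{j,X}$ therefore lies in the child selected by $b_u$ with probability at most $(1+\delta)/2$. When it does not, charge this query to $u$. In that case $u$ is the last node on the path that contains $z_{j,X}$, so no query is charged twice.

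Summing over forks and averaging gives $\mathbb E[q_j+1]\ge\frac{1-\delta}2\,\mathbb EN_j$. By Lemma 3,
$$\mathbb Eq_j\ \ge\ \frac{(1-\delta)(1-2\delta)}{2h_\delta}\,H(P_j)-\frac2\delta-1 .$$
Choose $\delta$ so that the coefficient is at least $\frac12-\varepsilon$, and put $C_\varepsilon=2/\delta+1$. ∎

### 5.3 Consequences

**Theorem 3.** For every $\varepsilon\in(0,\frac12)$, all $m,n$, and every positively dependent prediction $P$,
$$\Big(\frac12-\varepsilon\Big)H_\Sigma(P)-\frac m2\log(2m)-C_\varepsilon m\ \le\ Q(P)\ \le\ H_\Sigma(P)+3m .$$
If $P$ is supported on a chain, the term $\frac m2\log(2m)$ can be omitted.

*Proof.* Apply Theorem 2 to the decomposition of Lemma 1, or to a constant $Z$ in the case of a chain, and sum over the platforms. The upper bound is Theorem 1. ∎

The subroutine MatchingMC of [2] takes a number $k$. It returns the strategy that buys all increments of marginal cost at most $k$.

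**Corollary 1.** For every $K\le n+1$, there is a list of $K$ strategies with the following property. Every algorithm makes at least $(\frac12-\varepsilon)m\log K-C_\varepsilon m$ expected queries on some instance whose optimum is on the list. This remains true if a call to MatchingMC counts as one query. Conversely, $m\log K+3m$ queries suffice for any list of $K$ strategies that contains $\mu^*$.

*Proof.* Apply Theorem 2 to the uniform distribution on the chain $\{(t,\dots,t):0\le t<K\}$.

The ranks are public, and at most one of them is within $\frac13$ of any given $k$. By Lemma 4, one ordinary query to that increment determines the output of MatchingMC.

For the converse, apply Theorem 1 to the uniform distribution on the list. ∎

## 6 Learning-Augmented Algorithms That Use Correlation

In this section, we examine three features of Theorem 3: the sign of the dependence, the additive term, and the size of the numbers.

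### 6.1 Linear factor models

Let $A$ be an $m\times d$ matrix of rank $d\ge1$ whose rows satisfy $\|a_j\|_1\le\frac12$. Let $P^{A,n}$ be the law of
$$\mu_j=\big\lfloor n\big(\tfrac12+a_j\cdot\theta\big)\big\rfloor,\qquad\theta\text{ uniform on }[-1,1]^d .$$
Let $S$ be the set of platforms $j$ for which some direction $\phi$ has $A\phi\ge0$ and $a_j\cdot\phi>0$. Put $\sigma=|S|$.

**Theorem 4.** For every fixed $A$, as $n\to\infty$,
$$\max\Big\{\frac\sigma2,\ \frac d{\log3}\Big\}-o(1)\ \le\ \frac{Q(P^{A,n})}{\log n}\ \le\ \sigma+2d+o(1).$$

We first show that the joint entropy always gives a lower bound. This needs an argument, because queries return real numbers.

**Lemma 6.** $Q(P)\ge H(P)/\log3$ for every $P$.

*Proof.* Draw $\mu$ from $P$, and set $N=2mn$, $B=mn$ and $T=3$. Let
$$(v_j(x),c_j(x))=\begin{cases}(x,\ x)&\text{if }x\le\mu_j,\\(N+x,\ 2N+3x)&\text{if }x>\mu_j.\end{cases}$$
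The marginal cost is $1$ for $x\le\mu_j$. It is $(2N+2x+1)/(N+1)\in(1,3)$ at $x=\mu_j+1$, and $3$ afterward.

The budget covers all increments of marginal cost $1$, while each increment $(j,\mu_j+1)$ costs more than $B$. So every optimal strategy rounds down to $\mu$.

Each query has at most three possible answers. For fixed coins, the transcripts therefore form a ternary prefix code for $\mu$, whose expected length is at least $H(P)/\log 3$. ∎

*Proof of Theorem 4.* Constants in $O(1)$ may depend on $A$. Summing one witness for each platform in $S$ gives a vector $\phi$ with $a_j\cdot\phi>0$ on $S$ and $a_j\cdot\phi=0$ elsewhere.

We first prove the lower bounds. Since $A$ has rank $d$, each bid vector has probability $O(n^{-d})$. Lemma 6 then gives the term $d/\log3$.

If $S\ne\emptyset$, scale $\phi$ to unit length. Consider the chord of the cube through $\theta$ in direction $\phi$, and let $L$ be its length. The bid vectors along the chord form a chain $Z$. Given the chord, each value of $\mu_j$ for $j\in S$ has probability at most $1/(nL\,a_j\cdot\phi)$.

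Moreover, $\mathbb E[1/L]$ is finite, being the volume of a projection of the cube divided by $2^d$. Jensen's inequality gives $H(\mu_j\mid Z)\ge\log n-O(1)$ for $j\in S$. Theorem 2, with $\varepsilon$ arbitrarily small, gives the term $\sigma/2$.

We now prove the upper bound. For $j\notin S$, the inequality $A\psi\ge0$ implies $-a_j\cdot\psi\ge0$. By Farkas' lemma, $-a_j$ is a nonnegative combination of rows. Taking the inner product with $\phi$ shows that no row of $S$ appears in it. Hence the cone generated by the rows outside $S$ is a linear space $U$.

By Steinitz's theorem [4], a set that positively spans a $k$-dimensional space contains at most $2k$ vectors that do so. Choose such rows for $U$, indexed by a set $I$ with $|I|\le2d$. If $U=\{0\}$, the bids outside $S$ are constant and the following estimation step is unnecessary.

Writing each $-a_i$, for $i\in I$, as a nonnegative combination of these rows and summing gives positive numbers $y_i$ with $\sum_{i\in I}y_ia_i=0$. Put $Y=\frac n2\sum_iy_i$. On an instance consistent with the prediction,
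$$Y-\sum_{i\in I}y_i<\sum_{i\in I}y_i\mu_i^*\le Y.\tag{5}$$

Run InterleavedSearch on the platforms in $I$ with balanced trees, replacing tests (b) and (c) by $\sum_iy_ix_i\le Y$. The budget part of the proof of Lemma 2 uses only that the tested sum is increasing. The run therefore finds the longest prefix $\nu$ of the greedy order on $I$ that passes this test. It uses at most $2d\lceil\log(n+1)\rceil$ queries.

The restriction of $\mu^*$ to $I$ is also a prefix that passes the test. By (5), $0\le\nu_i-\mu_i^*=O(1)$ for all $i\in I$. Every row outside $S$ is a linear combination of the rows in $I$, so we now know $\mu_j^*$ to within $O(1)$ for every $j\notin S$.

Finally, run InterleavedSearch on all platforms. Use balanced trees on $S$, and trees centered at these estimates elsewhere. This takes $\sigma\log n+O(1)$ further queries. The output is optimal even when the prediction is wrong. ∎

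**Example 1.** Let $d=1$ and $m\ge2$. If all loadings are positive, then $\sigma=m$, and $(m/2-o(1))\log n$ queries are necessary. If one loading changes sign, then $\sigma=0$, and $(2+o(1))\log n$ queries suffice.

### 6.2 The additive term

**Proposition 1.** For infinitely many $m$, there is an affiliated prediction $P$ with $H_\Sigma(P)=\frac13m\log m$ and $Q(P)\le6m$.

*Proof.* Let $m=K^3$ and $n=K-1$, with $K\ge2$. Split the platforms into $K^2$ groups of size $K$. All platforms in group $g$ have the same optimal bid $t_g$, and the $t_g$ are independent and uniform on $\{0,\dots,n\}$. This distribution is uniform on a sublattice, so it is affiliated. It has $H_\Sigma(P)=m\log K$.

Query every bid on one representative of each group, using fewer than $m$ queries. This reveals the greedy order on the representatives, and the vector $t$ is one of its prefixes. Let $\hat t$ be the prefix with $K^2(K-1)/2$ increments, which is the mean of $\sum_gt_g$. Any two prefixes are comparable, so
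$$\mathbb E\|t-\hat t\|_1=\mathbb E\Big|\sum_gt_g-\frac{K^2(K-1)}2\Big|\le\Big(\mathrm{Var}\sum_gt_g\Big)^{1/2}\le K^2 .$$
Run InterleavedSearch with the trees of group $g$ centered at $\hat t_g$. It uses at most $K\cdot K^2+4m=5m$ queries in expectation. ∎

### 6.3 Bounded costs

The weights in Section 5.2 grow quickly with the height of $\mathcal T$. The next result shows that, for large $m$, those instances cannot be replaced by ones with a slack ROS constraint and integer costs polynomial in $n$.

**Proposition 2.** Let $m\ge2$. Suppose that all coordinates of $\mu^*$ are equal, all marginal costs are at most $T$, and all costs are integers at most $W$. Then a zero-error randomized algorithm finds the optimum with $O(m\log(mW)/\log m)$ expected queries.

*Proof.* The common bid is the largest $t$ with $F(t):=\sum_jc_j(t)\le B$. Once it is known, InterleavedSearch with trees centered at $t$ finishes in $O(m)$ queries. Note that $n\le W$. If $m<2^{12}$, bisection suffices, so assume $k=\lfloor m^{1/4}\rfloor\ge8$.

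Unless $F(n)\le B$, we maintain bids $a<b$, queried on every platform, with $F(a)\le B<F(b)$. We stop when $b=a+1$. Put $G=F(b)-F(a)$.

In one phase, draw $k^3$ platforms independently, choosing $j$ with probability $(c_j(b)-c_j(a))/G$. Query them at the grid points $a+\lfloor i(b-a)/k\rfloor$, for $0\le i\le k$. At a grid point $t$, estimate $F(t)$ by
$$F(a)+G\cdot\Big(\text{sample mean of }\frac{c_j(t)-c_j(a)}{c_j(b)-c_j(a)}\Big).$$
The estimates are non-decreasing in $t$, unbiased, and exact at $a$ and $b$. Each has variance at most $G^2/(4k^3)$. By Chebyshev's inequality, all errors are at most $G/k$ with probability at least $\frac34$.

Divide the grid into at most three consecutive blocks: estimates below $B-G/k$, estimates above $B+G/k$, and those in between. Evaluate $F$ exactly at both ends of each block. Replace $a,b$ by the tightest resulting bracket. The phase costs $O(m)$ queries.

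If all errors are small, the new bracket consists of adjacent grid points or of the two ends of the middle block. In the first case, its length is at most $\lceil(b-a)/k\rceil$. In the second, its cost gap is at most $4G/k$. So the search ends, or $(b-a)G$ falls by a factor of at least $k/4$.

This product never increases and lies between $1$ and $nmW$. The expected number of phases is therefore $O(\log(mW)/\log m)$. ∎

## 7 Conclusion

In this work, we bounded how far distributional predictions can improve multi-platform autobidding. For every positively dependent prediction, the expected query complexity lies between about half the sum of the marginal entropies and that sum, up to an additive $O(m\log 2m)$. A common unknown must be paid for on every platform. In linear factor models, this cost falls on the platforms whose bids can rise while no bid falls.

Several questions remain. We do not have a formula for $Q(P)$, even up to constant factors, that covers every prediction. The optimal bound for general positively dependent predictions with bounded costs is also open. Finally, it would be interesting to know whether correlation is worth more when the answers to queries are noisy.

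## References

1. G. Aggarwal, A. Badanidiyuru and A. Mehta. Autobidding with constraints. WINE, 2019.
2. G. Aggarwal, A. Gupta, X. Tan and M. Zhao. Multi-platform autobidding with and without predictions. arXiv, February 2025.
3. Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29, 2001.
4. C. Davis. Theory of positive linear dependence. *American Journal of Mathematics* 76, 1954.
5. Y. Deng, N. Golrezaei, P. Jaillet, J. C. N. Liang and V. Mirrokni. Multi-channel autobidding with budget and ROI constraints. arXiv:2302.01523.
6. M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii. Algorithms with prediction portfolios. NeurIPS, 2022.
7. M. Dinitz, S. Im, T. Lavastida, B. Moseley, A. Niaparast and S. Vassilvitskii. Binary search with distributional predictions. NeurIPS, 2024.
8. G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences* 24, 1982.
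9. E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal* 38, 1959.
10. R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786.
11. Y. Huang, Z. Liu, Y. Yan and Z. Wang. Trial complexity of multi-platform autobidding with predictions and aggregate feedback. arXiv:2612.46923.
12. H. Kaplan, L. Kozma, O. Zamir and U. Zwick. Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps. arXiv:1802.07041.
13. D. J. Kleitman. On an extremal property of antichains in partial orders: the LYM property and some of its implications and applications. In *Combinatorics*, Mathematical Centre Tracts, 1974.
14. P. R. Milgrom and R. J. Weber. A theory of auctions and competitive bidding. *Econometrica* 50, 1982.
15. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
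16. V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.
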